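# Complete Answers First: Memory Lower Bounds for Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz and Przybyłko showed that an enumeration of minimal partial answers to an ontology-mediated query (OMQ) can be rearranged so that the complete answers come first. Linear preprocessing and constant delay are preserved, provided the complete answers can be enumerated within these bounds. They left open whether constant memory can be preserved too. We prove, without complexity assumptions, that it cannot.

For multi-wildcards, one $\mathcal{EL}$ axiom and a path query give a counterexample. On databases of size $N$, a deterministic algorithm with constant memory and an index of size $N(\log N)^{O(1)}$ needs delay $\Omega(\log N/\log\log N)$, whatever its preprocessing time. Constant delay is possible when the order is free.

For a single wildcard, the same bound holds for a guarded OMQ with a cyclic query. For guarded OMQs that are acyclic and free-connex acyclic, in contrast, quadratic preprocessing yields a linear-size index with constant delay and memory. Finally, assuming a non-uniform nondeterministic version of FPT ≠ W[1], some OMQs of the latter kind need nearly linear memory with multi-wildcards, even if preprocessing and delay may be as large as a prescribed polynomial.

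## 1 Introduction

An ontology can assert that an object exists without naming it. The traditional answers to an ontology-mediated query (OMQ), called *complete answers*, ignore such objects. Lutz and Przybyłko [13] introduced *minimal partial answers*, which report them through a single wildcard $\ast$ or through multi-wildcards $\ast_1,\ast_2,\dots$ that also record equalities.

Their enumeration results concern guarded tuple-generating dependencies (TGDs) and conjunctive queries (CQs) that are acyclic and free-connex acyclic. Both kinds of partial answers are in $\mathsf{DelayC_{lin}}$, that is, they admit linear preprocessing and constant delay. Complete answers are even in $\mathsf{CD{\circ}Lin}$, where the enumeration phase has only constant memory. The later extension to functional roles has the same gap [14].

A user will usually want the complete answers first. Proposition 2.1 of [13] provides this order in $\mathsf{DelayC_{lin}}$ whenever complete answers and minimal partial answers are each in that class. It is stated for a single wildcard, and its proof applies unchanged to multi-wildcards. The proof stores the wildcard answers in a buffer, and the authors ask whether the statement also holds for $\mathsf{CD{\circ}Lin}$.

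The first aim of this paper is to answer that question negatively. The following example shows the difficulty.

**Example 1.1.** The OMQ $Q_\triangle$ has the ontology
$$\mathsf{Depot}(x)\to\exists z\ \mathsf{Employs}(x,z)\wedge\mathsf{Sender}(z)\wedge\mathsf{Receiver}(z).$$
Its CQ asks for trips of three legs, with a sender at the start and a receiver at the end:
$$\begin{aligned}q(z,x_0,x_1,x_2,x_3,z')\leftarrow{}&\mathsf{Sender}(z)\wedge\mathsf{Employs}(x_0,z)\wedge{}\\&\mathsf{Leg}(x_0,x_1)\wedge\mathsf{Leg}(x_1,x_2)\wedge\mathsf{Leg}(x_2,x_3)\wedge{}\\&\mathsf{Employs}(x_3,z')\wedge\mathsf{Receiver}(z').\end{aligned}$$
All five symbols may occur in the data. Suppose that the database names a sender and a receiver for each depot, but nobody in both roles. Every trip between depots then gives a complete answer. A round trip $a,b,c,a$ also gives the minimal partial answer $(\ast_1,a,b,c,a,\ast_1)$, which says that one unknown person can do both jobs.

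If the order is free, an algorithm reports round trips as it meets them. If complete answers come first, it must later list the triangles of a graph with no other output to fill the gaps.

The second aim is to measure what this order costs. Our results are as follows.

In Section 3, we prove an unconditional trade-off between index size, delay and memory for $Q_\triangle$. With an index of size $N(\log N)^{O(1)}$, constant memory forces delay $\Omega(\log N/\log\log N)$, and constant delay forces memory $(\log N)^{\Omega(1)}$.

In Section 4, we obtain the same trade-off for a single wildcard, using a guarded OMQ whose CQ is cyclic. This refutes the $\mathsf{CD{\circ}Lin}$ version of Proposition 2.1 of [13] in its original form. For guarded OMQs that are acyclic and free-connex acyclic, we show that a linear-size index always suffices with a single wildcard. Thus the two notions of partial answer, which have the same upper bounds in [13], provably differ here.

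In Section 5, we assume a non-uniform nondeterministic version of FPT ≠ W[1]. For every $\varepsilon>0$, we obtain an acyclic and free-connex acyclic guarded OMQ for which memory $O(N^{1-\varepsilon})$ is insufficient with multi-wildcards. This remains true under any prescribed polynomial bound on preprocessing and delay.

The lower bounds in [13, 14] and those for cyclic joins in [6, 7] are conditional and concern time. Some hypotheses used in this area have recently been refuted [2, 10], which adds to the interest of unconditional bounds. Carmeli and Segoufin [8] draw attention to the memory cost of buffering answers. Strozecki [18] proposes constant memory as a route to unconditional enumeration bounds, and Afshani and Nielsen [1] prove bounds for set intersection on pointer machines. Our bounds put no restriction on how the index encodes the data.

Full proofs are in the appendix.

## 2 Preliminaries

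**Ontology-Mediated Queries.** We follow [13]. An OMQ $Q=(\mathcal O,\mathbf S,q)$ consists of a finite set $\mathcal O$ of TGDs, a data schema $\mathbf S$, and a CQ $q$, which may contain constants. A TGD is *guarded* if one body atom contains all body variables. The class of OMQs with guarded TGDs is $(\mathbb G,\mathbb{CQ})$. Its subclass $(\mathbb{ELI},\mathbb{CQ})$ contains $Q_\triangle$, whose ontology is a single $\mathcal{EL}$ axiom.

A CQ is *acyclic* if it has a join tree. It is *free-connex acyclic* if it has one after an atom containing exactly the answer variables is added. It is *full* if it has no quantified variables. Full CQs are free-connex acyclic. Full acyclic CQs can be enumerated in $\mathsf{CD{\circ}Lin}$ [4], and Boolean acyclic CQs can be evaluated in linear time [19].

**Partial Answers.** We use the characterization in [13, Lemma 2.3]. Evaluate $q$ on the chase of the database $D$ with $\mathcal O$. In each answer, replace all nulls by $\ast$, or replace distinct nulls by $\ast_1,\ast_2,\dots$ in order of first occurrence.

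With a single wildcard, $\bar c\preceq\bar c'$ means that $\bar c$ arises from $\bar c'$ by replacing some occurrences of $\ast$ with constants. With multi-wildcards, it means that $\bar c$ arises by substituting constants or wildcards for wildcards, in the same way at all occurrences. The *minimal partial answers* are the $\preceq$-minimal tuples so obtained. Those without wildcards are the complete answers, and we call the others *incomplete*. An enumeration is *complete-first* if no incomplete answer precedes a complete one.

**Machine Model.** The OMQ is fixed, and $N$ bounds the number of facts. Algorithms are deterministic RAMs with addresses and register contents of $O(\log N)$ bits. Registers are initially zero, and the input is read during preprocessing.

The *index* consists of the registers that are non-zero when preprocessing ends. An algorithm has *memory* $m\ge1$ if, at every later moment, at most $m$ registers differ from their contents at the end of preprocessing. These registers and the program counter form its *configuration*, which has $O(m\log N)$ bits. A $\mathsf{CD{\circ}Lin}$ algorithm has an index of size $O(N)$, constant delay and constant memory. Logarithms have base 2, and hidden constants may depend on the algorithm.

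## 3 Complete Answers First with Multi-Wildcards

Our main result concerns the OMQ of Example 1.1, which is acyclic and free-connex acyclic.

**Theorem 3.1.** *The following hold for $Q_\triangle$.*

1. *Its complete answers can be enumerated in $\mathsf{CD{\circ}Lin}$, and so can its minimal partial answers with multi-wildcards.*
2. *Suppose that a complete-first enumeration of the latter has index size at most $S$, where $S\ge N$, delay $t$ and memory $m$. Then, regardless of preprocessing time,*
$$m^2\,t\,\bigl(\log(S/N)+m^2\log\log N\bigr)=\Omega(\log N).\tag{1}$$

For $S=N(\log N)^{O(1)}$, this gives $m^4t=\Omega(\log N/\log\log N)$. For constant $m$ and $t$, it gives $S\ge N^{1+\Omega(1)}$. In particular, complete-first enumeration for $Q_\triangle$ is in $\mathsf{DelayC_{lin}}$ by [13], but it is not in $\mathsf{CD{\circ}Lin}$.

Point 2 rests on the following trade-off. It allows arbitrary time before the first triangle, because the complete answers may supply that time.

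**Proposition 3.2.** *Consider an algorithm whose inputs are tripartite graphs with at most $N$ vertices and edges in total. Let it have index size at most $S$, where $S\ge N$, and memory $m$. Suppose that its enumeration phase ends by listing all triangles without repetition, taking at most $t$ steps for each. Then (1) holds.*

We take a sparse random graph and cut the list of triangles into short *windows*. We then follow the windows one read at a time, revealing a small sample of the index at each read. A read may narrow an edge of the window down to a short list, but it cannot typically do so for two edges of one triangle at once. Once two edges are known, the third can be predicted. Such predictions succeed for only a small fraction of all configurations, and after $O(m)$ of them no configuration is left.

Cutting a run into windows and paying for their configurations is due to Borodin and Cook [5]. Cell sampling goes back to Siegel [17] and was developed in [16, 12]. Singling out cells that are tied to an input item follows Katz and Trevisan [11], and treating one read at a time resembles round elimination [15]. Sampling alone does not suffice here, since a sample of the edges does reveal triangles. The proof also uses that an algorithm must compute an address before reading it.

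## 4 Complete Answers First with a Single Wildcard

Let $Q_\ast$ have data schema $\{A,R\}$, the ontology
$$A(x,w)\to\exists z\ J(x,w,w,w)\wedge J(x,x,z,w),$$
and the following full CQ, in which $c$ is a constant:
$$q(x_0,x_1,x_2,x_3,y,z)\leftarrow R(x_0,x_1)\wedge R(x_1,x_2)\wedge R(x_2,x_3)\wedge J(x_0,y,z,c)\wedge J(x_3,y,z,c).$$

**Theorem 4.1.** *Both points of Theorem 3.1 hold for $Q_\ast\in(\mathbb G,\mathbb{CQ})$ and minimal partial answers with a single wildcard.*

The CQ in $Q_\ast$ is free-connex acyclic, but not acyclic. No example with both properties can satisfy Point 2.

**Theorem 4.2.** *Let $Q\in(\mathbb G,\mathbb{CQ})$ be acyclic and free-connex acyclic. Its minimal partial answers with a single wildcard have a complete-first enumeration with preprocessing time $O(N^2)$, index size $O(N)$, constant delay and constant memory.*

The reason is that the minimal partial answers with wildcards in prescribed positions form an acyclic join of relations of linear size. The relations are built from the excursions into the null part of the chase that underlie the progress trees of [13]. With multi-wildcards, a shared wildcard can tie distant parts of the query together, and the join can become cyclic.

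## 5 Nearly Linear Memory

For a polynomial memory bound we need an assumption. The *nondeterministic clique hypothesis* states that there is no constant $d$ such that, for every $k$, the $n$-vertex graphs without a $k$-clique are recognized by nondeterministic circuits of size $O(n^d)$. This is a non-uniform nondeterministic strengthening of FPT ≠ W[1]. It prescribes no rate at which the exponent must grow with $k$. We use it only in this section.

For $k\ge3$, let $Q_k$ have the ontology and the full CQ
$$A(x)\to\exists z_1\cdots\exists z_k\bigwedge_{1\le i<j\le k}T_{ij}(x,z_i,z_j),\qquad\qquad\bigwedge_{1\le i<j\le k}T_{ij}(x,y_{ij},y'_{ij}).$$
All symbols may occur in the data. This OMQ is guarded, self-join free, acyclic and free-connex acyclic.

**Theorem 5.1.** *Consider minimal partial answers with multi-wildcards.*

1. *For every $Q_k$, they can be enumerated in $\mathsf{CD{\circ}Lin}$. They also have a complete-first enumeration with linear preprocessing, constant delay and memory $O(N)$.*
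2. *Assume the nondeterministic clique hypothesis. For all $c\ge1$ and $0<\varepsilon<1$, some $Q_k$ has no complete-first enumeration with preprocessing time $O(N^c)$, delay $O(N^c)$ and memory $O(N^{1-\varepsilon})$.*

Point 1 shows that the exponent of the memory bound is optimal for this family. For Point 2, we encode many graphs in one database, with one incomplete answer for each graph that has no $k$-clique. The configuration reached after the last complete answer is then a short string from which all these results can be recovered quickly. The next lemma turns such strings into certificates.

**Lemma 5.2.** *Let $f:\{0,1\}^b\to\{0,1\}$ and $p>\sigma$. Let $C$ be a circuit of size $T$ such that for all $x_1,\dots,x_p\in\{0,1\}^b$, some $s\in\{0,1\}^\sigma$ satisfies*
$$C(x_1,\dots,x_p,s)=(f(x_1),\dots,f(x_p)).$$
*Then $f^{-1}(1)$ is recognized by a nondeterministic circuit of size $(Tpb)^{O(1)}$.*

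The lemma is in the spirit of results on bounded queries by Amir, Beigel and Gasarch [3] and of Drucker's nondeterministic direct product theorems [9]. We include a direct proof by the usual hybrid and minimax arguments.

## 6 Conclusions

Proposition 2.1 of [13] does not extend to $\mathsf{CD{\circ}Lin}$, for either kind of wildcard. Our bounds depend on the order of the output, so they do not decide whether the unordered problems in Theorems 5.2 and 6.1 of [13] are always in $\mathsf{CD{\circ}Lin}$. We also leave open whether the preprocessing in Theorem 4.2 can be made linear, and whether a polynomial memory bound can be proved unconditionally.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

*Point 1.* The complete answers are covered by [13, Theorem 4.1]. For partial answers, let $\mathrm{Snd}(a)$ and $\mathrm{Rcv}(a)$ be the sets of senders and receivers that $a$ employs in $D$.

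The chase adds one null $n_a$ for each depot $a$. This null employs nobody and occurs in no $\mathsf{Leg}$-fact. Every homomorphism therefore maps $x_0,\dots,x_3$ to a $\mathsf{Leg}$-path $a_0,\dots,a_3$ in $D$. It maps $z$ into $\mathrm{Snd}(a_0)$ or to $n_{a_0}$, and $z'$ into $\mathrm{Rcv}(a_3)$ or to $n_{a_3}$. Tuples with different paths are incomparable.

The paths that admit a choice for both $z$ and $z'$ are the answers to a full acyclic CQ over relations computable in linear time. We enumerate them in $\mathsf{CD{\circ}Lin}$. For each path, the minimal values of $(z,z')$ are obtained as follows.

- Form $\mathrm{Snd}(a_0)\times\mathrm{Rcv}(a_3)$, after replacing each empty factor by a wildcard of its own.
- If $a_0=a_3$ is a depot and $\mathrm{Snd}(a_0)\cap\mathrm{Rcv}(a_0)=\emptyset$, add $(\ast_1,\ast_1)$ and remove $(\ast_1,\ast_2)$ if it is present.

The resulting set is non-empty. The lists and the disjointness bit of each constant can be computed in linear time, so the set can be listed with constant delay and memory.

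*Point 2.* Given a graph with parts $V_1,V_2,V_3$, direct its edges from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from $V_3$ to $V_1$. These are the $\mathsf{Leg}$-facts. Make every $a\in V_1$ a depot that employs two fixed new constants, one of them only a sender and the other only a receiver.

By the description above, the incomplete answers are exactly the tuples $(\ast_1,a,b,c,a,\ast_1)$, one for each triangle. The database is larger than the graph by a constant factor, which does not affect (1). A complete-first algorithm thus yields an algorithm as in Proposition 3.2. ∎

### A.2 Proof of Proposition 3.2

We use Hoeffding's inequality and two standard Chernoff bounds. If $X$ is a sum of independent variables with values in $[0,b]$ and $\mathbb E X\le u$, then

- (C1) $\Pr[X\ge R]\le2^{-R/b}$ for $R\ge6u$;
- (C2) $\Pr[X\ge(1+\delta)u]\le e^{-\delta^2u/(3b)}$ for $0<\delta\le1$.

Throughout, $N$ is sufficiently large.

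**Parameters.** Let $n$ be the largest integer with $5n^{7/4}\le N$, and set
$$M=n^{7/4},\qquad\rho=n^{-1/4},\qquad g=\log n.$$
Configurations are encoded by $\sigma=O(mg)$ bits. Set
$$k=\lceil5\sigma/g\rceil+25=O(m),\qquad\theta=g^{-24k},\qquad\ell=\lfloor g^4\theta M\rfloor.$$
Let $\tau=O(k^2t)$, with $\tau\ge3k^2$, bound the number of register reads made while listing $3k^2$ consecutive triangles. We derive a contradiction from
$$\bigl((S/M)\,\theta^{-8k}\bigr)^\tau\le n^{1/16}.\tag{2}$$
Taking logarithms in the negation of (2) gives (1). Since $S\ge M$, inequality (2) implies $k^2\tau\le g$, and hence $9k^2\le g$. It also implies $\theta^{-8k}\le n^{1/16}$.

**The graph.** Take three parts of $n$ vertices each, and let $U$ be the set of the $3n^2$ pairs between different parts. Include each pair in the edge set $E$ independently with probability $\rho$. With probability $1-o(1)$, the following hold.

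- (G1) There are at most $4M$ edges and at least $n^{9/4}/4$ triangles. Each edge lies in at most $2\sqrt n$ triangles.
- (G2) Suppose that a program of at most $\ell$ bits, for a fixed universal machine with oracle $E$, outputs a set $Z\subseteq U$ without querying any member of $Z$. Then $|Z\cap E|\le\max\{6\rho|Z|,2\ell\}$.

For (G1), Chernoff bounds show that any two parts are joined by between $M/2$ and $4M/3$ edges. They also show that each pair in $U$ has between $\sqrt n/2$ and $2\sqrt n$ common neighbours in the third part.

For (G2), fix a program and condition on the answers to its queries. Then $|Z\cap E|$ is binomial with mean $\rho|Z|$, so by (C1) the bound fails with probability at most $2^{-2\ell}$. There are fewer than $2^{\ell+1}$ programs.

Fix a graph with both properties. It has at most $N$ vertices and edges in total. Run the algorithm on it.

**Windows and slots.** Cut the final part of the run into *windows* that list $3k^2$ triangles each, discarding the remainder. There are at least $n^{9/4}/g^2$ windows, and each triangle belongs to at most one.

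In each window, select $k$ triangles that either share a common edge or are pairwise edge-disjoint. This is possible: if no edge lies in $k$ of the window's triangles, each triangle shares an edge with fewer than $3k$ others, and a greedy choice finds $k$ edge-disjoint ones.

The edges of the selected triangles, other than the common edge, are pairwise distinct. Number them triangle by triangle and call the numbers *slots*. There are at most $3k$ slots. We write $e_j(W)$ for the edge in slot $j$ of window $W$.

Identify $U$ with $\{1,\dots,3n^2\}$. The product of the pairwise differences of the edges $e_j(W)$ has at most $2g^2$ distinct prime factors. Hence these edges have distinct residues modulo some prime $p\le g^3$. The *type* of $W$ records:

- whether there is a common edge;
- the prime $p$;
- for each slot, its residue and its position among the $9k^2$ edges of the triangles that $W$ lists.

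There are at most $2g^3(g^4)^{3k}\le g^{13k}$ types. Keep the windows of a most frequent type, of which there are at least $n^{9/4}g^{-14k}$. Let $U_j\subseteq U$ be the residue class of slot $j$. The sets $U_j$ are pairwise disjoint.

**The invariant.** We proceed in rounds $1,\dots,\tau$. The common edge, if there is one, is *known* from the start, and slots may become known later. Each of the $k$ selected triangles is eventually *finished* by a *test* of one of its slots. A slot is *open* if it is not known and its triangle is not finished. These attributes will be the same for all windows under consideration.

We maintain a probability distribution $\mu$ on windows, numbers $\alpha,\beta$, a finite set $\Omega$ of *seeds*, and a program. After round $i$, they satisfy the following.

- (I1) $\mu(W)\le\alpha$ for every window $W$.
- (I2) $\mu(e_j=e)\le\beta$ for every open slot $j$ and every $e\in U$.
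- (I3) The program computes $\Omega$, querying $E$ only inside the sets $U_j$ of slots already tested. Every $W$ in the support of $\mu$ has a seed $\omega_W\in\Omega$ from which the program can simulate $W$ through its first $i$ reads and compute its known edges.
- (I4) Every unfinished triangle has at most one known edge.

Initially, $\mu$ is uniform on the windows kept. A seed consists of $\sigma$ bits and an element of $U$. The seed $\omega_W$ gives the configuration at the start of $W$ and its common edge, if any. By (G1), we may start with
$$\alpha=g^{14k}n^{-9/4},\qquad\beta=2g^{14k}/M,\qquad|\Omega|\le2^\sigma n^3.$$
On other seeds, the program may compute meaningless values. It stops every simulation after $3k^2t$ steps.

We use three operations. We will verify that they multiply the parameters by at most the following factors, and we never decrease $\alpha$ or $\beta$.

| Operation | Uses, at most | $\alpha$ | $\beta$ | Number of seeds |
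|---|---|---|---|---|
| listing a slot | $3k$ | $g^2$ | $g^2$ | $\theta^{-2k-2}$ |
| sampling | $\tau$ | $(S/M)\theta^{-8k}$ | $1+5/g$ | $1$ |
| testing a slot | $k$ | $g^2$ | $g^2$ | $12\rho$ |

Together with (2), this gives at all times
$$\alpha\le n^{-17/8},\qquad\frac1M\le\beta\le\frac{g^{23k}}M,\qquad|\Omega|\le2^\sigma n^4(12\rho)^{\text{number of tests}}.\tag{3}$$
Here we used $g^{22k}\le n^{1/16}$, $(1+5/g)^\tau\le e^5$, and $\theta^{-3k(2k+2)}\le(\theta^{-8k})^k\le n$.

We now describe round $i$. Let $c(W)$ be the address of the $i$-th register read by $W$, if that register belongs to the index. Otherwise, or if there is no $i$-th read, let $c(W)=\bot$. Thus $c$ takes at most $S+1$ values. For $0\le r\le k$, put
$$\eta_r=\theta^{2r+2},\qquad L_r=\lceil\theta^{2r+1}M\rceil.$$

**Step 1: Listing slots.** Start with $r=0$. Call an open slot $j$ *heavy in $W$* if
$$\mu\bigl(e_j=e_j(W)\mid c=c(W)\bigr)>\eta_r.$$
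Suppose that some open slot $j$ is heavy in a set of windows of measure at least $g^{-2}$. For each value $a$ of $c$, form the list
$$\Lambda_j(a)=\{e:\mu(e_j=e\mid c=a)>\eta_r\},$$
which has at most $1/\eta_r$ entries. Condition $\mu$ on this set of windows, multiply $\alpha$ and $\beta$ by $g^2$, declare $j$ known, and increase $r$ by one. From now on, $e_j(W)\in\Lambda_j(c(W))$ throughout the support of $\mu$. Repeat as long as there is such a slot.

We claim that no two slots of one triangle are listed in the same round. Consider the first time that this happens. There were at most $k$ earlier listings in the round, so both lists were formed with $r\le k$. Two edges determine a triangle, and a triangle determines its window. The support of $\mu$ therefore has size at most
$$(S+1)\,\eta_k^{-2}\le2M\cdot(S/M)\,\theta^{-8k}\le2n^{29/16}.$$
But (I1) and (3) require size at least $n^{17/8}$. This proves the claim, and Step 1 ends with $r\le k$.

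**Step 2: Sampling.** Call $W$ *good* if no open slot is heavy in $W$ and
$$\mu(c=c(W))\ge\frac1{g(S+1)}.$$
The windows that are not good have measure at most $3k/g^2+1/g\le2/g$.

Put $L=L_r$, and draw $a_1,\dots,a_L$ independently from the distribution of $c$ under $\mu$. Define
$$\nu(W)=\frac1L\sum_{h=1}^L\mu(W\mid c=a_h)$$
for good $W$, and $\nu(W)=0$ otherwise. With positive probability, the following three statements hold together.

(a) *The total mass of $\nu$ is at least $1-3/g$.* It is an average of $L\ge n$ independent variables in $[0,1]$ with mean at least $1-2/g$. Hoeffding's inequality bounds the failure probability by $e^{-2n/g^2}$.

(b) *For every open $j$ and every $e$, we have $\nu(e_j=e)\le(1+1/g)\beta$.* By goodness, each $a_h$ contributes at most $\eta_r$ to $L\nu(e_j=e)$. The mean of this sum is at most $L\beta$, and $L\beta/\eta_r\ge1/\theta$. By (C2), each bound fails with probability at most $e^{-1/(3g^2\theta)}\le2^{-g^2}$.

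(c) *For every $W$, we have $\nu(W)\le\alpha g^3(S+1)/L$.* Each $a_h$ contributes at most $b=\alpha g(S+1)$ to $L\nu(W)$, and the mean is at most $L\alpha$. Since $g^2b\ge6L\alpha$, (C1) bounds each failure probability by $2^{-g^2}$.

There are only $n^{O(1)}$ conditions in (b) and (c), so a union bound applies. Fix a successful sample and replace $\mu$ by the normalization of $\nu$. Then $\beta$ grows by a factor of at most $(1+1/g)/(1-3/g)\le1+5/g$. The factor for $\alpha$ is at most
$$2g^3(S+1)/L\le(S/M)\,\theta^{-8k}.$$

Add to the program the sampled addresses and their contents in the index. Also add the lists $\Lambda_j(a_h)$ for the slots listed in this round. Extend the seeds by one list position for each such slot, which multiplies $|\Omega|$ by at most $\theta^{-2k-2}$ per slot.

To see that (I3) holds, let $W$ be in the new support. From $\omega_W$, the program computes the address of the $i$-th read. If this address belongs to the index, it is in the sample. Otherwise it is not in the sample, and the register was zero after preprocessing. The program thus determines $c(W)$. It also determines the value read, taking into account the initial configuration and the simulated writes. The lists and the new seed components then give the newly known edges.

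Each list formed in this round has at most $\theta^{-2r}$ entries, and $L\theta^{-2r}\le2\theta M$. The round therefore adds $O(kg\theta M)$ bits to the program. The algorithm, the type, the parameters and all other decisions take $g^{O(1)}$ bits in total. As $k\tau\le g$, the program always has $O(g^2\theta M)$ bits, which is less than $\ell$.

**Step 3: Testing.** By (I4) for the previous round and the claim in Step 1, every unfinished triangle now has at most two known edges. For each triangle with two, we test its open slot $j$ as follows.

The two known edges determine the third. The program can therefore compute a partial function $\gamma:\Omega\to U_j$ such that $\gamma(\omega_W)=e_j(W)$ throughout the support of $\mu$. For $d\ge0$, let
$$Z_d=\{u\in U_j:\ 2^d\le|\gamma^{-1}(u)|<2^{d+1}\}.$$
By (3), at most $\sigma+4g+1\le g^2$ of these sets are non-empty. Choose $d$ with $\mu(e_j\in Z_d)\ge g^{-2}$ and condition $\mu$ on this event. This multiplies $\alpha$ and $\beta$ by $g^2$.

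By (I2) and (3), slot $j$ still takes at least $1/\beta\ge g^k\theta M>2\ell$ distinct values. All of them lie in $Z_d\cap E$. The set $Z_d$ is computed by a program of at most $\ell$ bits that makes no query in $U_j$. Hence (G2) yields
$$|Z_d\cap E|\le6\rho|Z_d|.$$
Replace $\Omega$ by $\gamma^{-1}(Z_d\cap E)$, which the program computes by querying $E$ inside $U_j$. The new set retains $\omega_W$ for every $W$ in the support, and its size is at most
$$2^{d+1}\cdot6\rho|Z_d|\le12\rho|\Omega|.$$
Declare the triangle finished. When all these tests are done, (I1)–(I4) hold for round $i$.

**The contradiction.** After round $\tau$, the program can simulate every window in the support to its end. From the output and the positions recorded in the type, it can compute the edge in every slot. Each unfinished triangle has an open slot by (I4). We test one such slot per triangle as in Step 3, now using the simulated output to define $\gamma$.

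Exactly $k$ tests have then been made. Since $12\rho\le n^{-1/5}$, the bounds (3) and the choice of $k$ give
$$|\Omega|\le2^\sigma n^{4-k/5}\le1/n.$$
But $\Omega$ contains a seed for every window in the non-empty support of $\mu$. This contradiction shows that (2) fails. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Each fact $A(a,c)$ generates $J(a,c,c,c)$ and $J(a,a,n_a,c)$ with a fresh null $n_a$. No other $J$-facts have $c$ in the last position.

Consider an $R$-path $a_0,\dots,a_3$ with $A(a_0,c),A(a_3,c)\in D$. It gives the complete answer $(a_0,\dots,a_3,c,c)$. The variable $z$ can be mapped to a null exactly if $a_0=a_3$. This gives $(a_0,\dots,a_3,a_0,\ast)$, which is minimal exactly if $a_0\ne c$. There are no other answers.

These paths can be enumerated in $\mathsf{CD{\circ}Lin}$, and each gives one complete and at most one incomplete answer. This proves Point 1.

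For Point 2, use the directed edges from Appendix A.1 as the $R$-facts, and add $A(a,c)$ for all $a\in V_1$, where $c$ is not a vertex. The incomplete answers correspond bijectively to the triangles, so Proposition 3.2 applies. ∎

### B.2 Proof of Theorem 4.2

We use the preprocessing of [13, Sections 3 and 5], applied to each connected component of the CQ. In linear time, it produces a full acyclic CQ $q_1$ and a finite instance $D_1$ with two properties.

- Up to repeated answer variables, the minimal partial answers to $Q$ on $D$ are those of $q_1$ on $D_1$.
- The facts of $D_1$ are partitioned into blocks of constant size, no two of which share a null.

Fix a set $Y$ of variables of $q_1$. Let $C_1,\dots,C_r$ be the connected components of the Gaifman graph of $q_1$ restricted to $Y$. Let $p_i$ consist of the atoms that contain a variable of $C_i$, and let $\bar x_i$ be the variables of $p_i$ outside $C_i$. The $p_i$ have no atoms in common, and $\bar x_i$ is disjoint from $Y$.

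Let $V_i$ contain a null-free tuple $\bar a$ if $\bar x_i\mapsto\bar a$ extends to a homomorphism from $p_i$ to $D_1$, and every such extension maps all of $C_i$ to nulls.

A tuple with wildcards exactly at $Y$ is a minimal partial answer if and only if its constants extend to a homomorphism from $q_1$ and every such extension maps all of $Y$ to nulls. The extensions can be chosen independently on the $C_i$. These minimal partial answers are therefore given by the join of the atoms $V_i(\bar x_i)$ and the atoms of $q_1$ without variables from $Y$, the latter restricted to null-free facts.

This join is acyclic. Indeed, the atoms of each $p_i$ form a connected subtree of a join tree of $q_1$. Contracting each of these disjoint subtrees to $V_i(\bar x_i)$ gives a join tree.

A homomorphism that maps $C_i$ to nulls maps all of $p_i$ into one block. We can thus list $O(N)$ candidates for $V_i$ in linear time. For each candidate and each $y\in C_i$, we test whether some extension maps $y$ to a non-null. This is a Boolean acyclic query and takes linear time. Hence $V_i$ has size $O(N)$ and is computed in time $O(N^2)$.

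Finally, we erase the scratch space and run the linear preprocessing of [4] for each of the constantly many sets $Y$. We enumerate the joins one after another, starting with $Y=\emptyset$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.2

Assume that $f$ is not constant. A *check* fixes a position $i$, the inputs $x_j$ for $j\ne i$, and a vector $\bar y\in\{0,1\}^p$. It accepts $x$ if $C(x_1,\dots,x_p,s)=\bar y$ for some $s$, with $x_i=x$.

Let $\mu_0$ and $\mu_1$ be any distributions on $f^{-1}(0)$ and $f^{-1}(1)$. In experiment $i\in\{0,\dots,p\}$, choose $\bar y$ uniformly. Then independently draw $x_j$ from $\mu_{y_j}$ for $j\le i$ and from $\mu_0$ for $j>i$. Let $P_i$ be the probability that some $s$ makes $C$ output $\bar y$.

By assumption, $P_p=1$. In experiment 0, the inputs are independent of $\bar y$, so $P_0\le2^{\sigma-p}\le1/2$. Thus $P_i-P_{i-1}\ge1/(2p)$ for some $i$. These two experiments differ only in the distribution of $x_i$, and only when $y_i=1$. By averaging, some check accepts under $\mu_1$ with probability at least $1/(2p)$ higher than under $\mu_0$.

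Apply the minimax theorem to the game in which one player picks a check and the other picks a pair from $f^{-1}(1)\times f^{-1}(0)$. The payoff is the difference between the two acceptance bits. We obtain a distribution on checks under which every 1-input is accepted with probability at least $1/(2p)$ higher than every 0-input.

By Hoeffding's inequality and a union bound, some multiset of $O(p^2b)$ checks approximates all these probabilities within $1/(8p)$. There is then a threshold such that $f(x)=1$ exactly if at least that many of the checks accept $x$. A nondeterministic circuit guesses a string $s$ for each check and counts the successes. ∎

### C.2 Proof of Theorem 5.1

We view the index pairs $ij$ as the edges of the complete graph on $\{1,\dots,k\}$. Let $T_e(a)$ be the set of $T_e$-facts of $D$ with first argument $a$. A set $J$ of pairs is *matched at $a$* if there are constants $b_1,\dots,b_k$ with $T_{ij}(a,b_i,b_j)\in D$ for all $ij\in J$.

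An answer in the chase chooses a constant $a$ and, for each pair $e$, either a fact in $T_e(a)$ or the $T_e$-fact generated by $A(a)$, if $A(a)\in D$. Let $I$ be the set of pairs for which it makes the second choice.

**Claim.** *The resulting tuple is minimal if and only if no connected component of $I$ is matched at $a$.*

A matched component can be replaced by constants, which gives a smaller tuple. Conversely, a smaller tuple must keep all constants and all equalities between wildcards. On each component of $I$, it therefore uses either only generated facts or only facts of $D$. It must do the latter on some component, and that component is matched. This proves the claim.

*Point 1.* In linear time, compute the lists $T_e(a)$ and the constants $a$ that have an answer. For such an $a$, let $I_0=\{e:T_e(a)=\emptyset\}$. The tuples with $I=I_0$ form a non-empty product of lists, and all of them are minimal by the claim.

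While listing them, record for each set $J$ disjoint from $I_0$ whether the facts chosen in some tuple show that $J$ is matched. No other set can be matched. These constantly many bits determine which sets $I\supsetneq I_0$ give minimal tuples, and we list the corresponding products next. Delay and memory are constant.

For the complete-first order, begin with the constants $a$ that have $I_0=\emptyset$, and output only their complete answers. Store each such $a$ that also has incomplete answers, together with its bits. Then output the incomplete answers of the stored constants, and finally process the constants with $I_0\ne\emptyset$. This uses memory $O(N)$.

*Point 2.* Fix $c$ and $\varepsilon$, and suppose that every $Q_k$ has such an algorithm. Fix $k$, put $p=\lceil n^{3/\varepsilon}\rceil$, and let $G_1,\dots,G_p$ be loop-free graphs on $n$ vertices. Build a database with the following facts for each $h\le p$:

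- $A(a_h)$;
- $T_{ij}(a_h,u,v)$ for all $i<j$ and all adjacent vertices $u,v$ of $G_h$;
- for each pair $e$, the facts $T_{ij}(a_h,d^e_i,d^e_j)$ for all $ij\ne e$, where the $d^e_i$ are new constants.

Every proper subset of the pairs is matched at $a_h$. The set of all pairs is matched exactly if $G_h$ has a $k$-clique. By the claim, there is exactly one incomplete answer for each $G_h$ without a $k$-clique, and there are no others.

The database has size $O(pn^2)$. A configuration therefore has
$$\sigma=O\bigl((pn^2)^{1-\varepsilon}\log n\bigr)=O\bigl((p/n)\log n\bigr)$$
bits, so $\sigma<p$ for large $n$.

Given $G_1,\dots,G_p$ and a string $s$, build the database and run the preprocessing. Then load $s$ as the configuration and simulate the algorithm for at most $p+1$ times its delay bound. Set output bit $h$ to 1 if an incomplete answer starting with $a_h$ appears. If $s$ is the configuration just after the last complete answer, the output marks exactly the graphs without a $k$-clique.

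This procedure has circuits of size $O(n^{d'})$, where $d'$ depends on $c$ and $\varepsilon$ but not on $k$. Lemma 5.2 gives nondeterministic circuits for the absence of a $k$-clique whose exponent is again independent of $k$. This contradicts the hypothesis. ∎
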